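\documentclass[a4paper,11pt,DIV=11,headings=small,abstract=true]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\drm}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\Cobs}{C_{\mathrm{obs}}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of a sufficient criterion for observability in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a $C_0$-semigroup on a Banach space $X$, observed during a time interval $(0,T)$ through a bounded operator with values in a Banach space $Y$. Gallaun, Seifert and Tautenhahn showed that an uncertainty relation with growth $\exp(d_1\lambda^{\gamma_1})$ and a dissipation estimate with decay $\exp(-d_3\lambda^{\gamma_2}t^{\gamma_3})$, where $\gamma_1<\gamma_2$, imply a final state observability estimate in $L_r((0,T);Y)$, $r\in[1,\infty]$, with an explicit constant. We prove their theorem, under the same hypotheses and with a smaller constant, by integrating one pointwise inequality. The proof involves no iteration, no sequence of times or frequencies, and no series. If the dissipation estimate holds up to time $T$ rather than $T/2$, a change of variable extends the proof to any set of observation times of positive measure, with a constant that depends on this set only through its measure.
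\end{abstract}

\section{Introduction}

Suppose that $-A$ generates a $C_0$-semigroup $(S_t)_{t\geq0}$ on a Banach space $X$, and that $C$ is a bounded operator from $X$ into a Banach space $Y$. Given $T>0$, the equations
\begin{equation}\label{eq:system}
 \dot x(t)=-Ax(t),\quad y(t)=Cx(t),\quad t\in(0,T],\qquad x(0)=x_0\in X,
\end{equation}
describe a state $x(t)=S_tx_0$ and its observation $y(t)$. A \emph{final state observability estimate} in $L_r((0,T);Y)$ is a bound
$\norm{x(T)}_X\leq\Cobs\norm{y}_{L_r((0,T);Y)}$
with $\Cobs$ independent of $x_0$.

For the heat equation on bounded domains such estimates go back to Lebeau and Robbiano \cite{LR95} and to Fursikov and Imanuvilov \cite{FI96}. The method of \cite{LR95,LZ98,JL99} has two ingredients: an uncertainty relation, by which the observation controls low frequencies, and a dissipation estimate, by which high frequencies decay quickly. Abstract versions in Hilbert spaces can be found in \cite{Mil10,TT11,WZ17,BPS18,NTTV20}. The main theorem of Gallaun, Seifert and Tautenhahn \cite[Theorem~2.1]{GST20} covers $C_0$-semigroups on Banach spaces and all $r\in[1,\infty]$, and makes $\Cobs$ explicit in every parameter.

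The proofs of this theorem and of its relatives that we know of work along an infinite sequence of time intervals. In \cite{TT11,NTTV20,GST20} a recursive inequality is iterated and the resulting series is estimated. A shorter route is the telescoping series of Miller \cite{Mil10}, see also \cite{PW13,BPS18}. It was carried out in Banach spaces in \cite{BGST23a} and streamlined by Gabel and Seelmann \cite{GS24}.

In this paper we do without the sequence. Choosing the frequency as a function of time, we obtain for an explicit function $h$ that $f(t)=\e^{-h(t)}\norm{x(t)}_X$ satisfies
\[
 f(t)\leq d_0\norm{y(t)}_Y+\tfrac12f(t/2),\qquad t\in(0,T].
\]
The integral of the last term over $(0,T)$ equals the integral of $f$ over $(0,T/2)$, and so it cancels against part of the left-hand side. What remains is a bound for the state on $(T/2,T)$, and hence for $x(T)$.

Section~\ref{sec:criterion} contains the complete proof, and Remark~\ref{rem:comparison} compares constants and method with earlier work. In Section~\ref{sec:measurable} we treat measurable sets of observation times, assuming the dissipation estimate on all of $(0,T]$, and illustrate the result with elliptic operators. Section~\ref{sec:control} records the usual consequence for control costs.

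\section{A sufficient criterion for observability in Banach spaces}
\label{sec:criterion}

We write $\cL(X,Y)$ for the bounded linear operators from $X$ to $Y$, and use the conventions $\omega_+=\max\{\omega,0\}$ and $1/\infty=0$. The hypotheses of the following theorem are exactly those of \cite[Theorem~2.1]{GST20}.

\begin{theorem}\label{thm:main}
Let $(S_t)_{t\geq0}$ be a $C_0$-semigroup on a Banach space $X$ with $\norm{S_t}\leq M\e^{\omega t}$ for $t\geq0$, where $M\geq1$ and $\omega\in\R$. Let $Y$ be a Banach space, $C\in\cL(X,Y)$, $T>0$, $\lambda^*\geq0$, and $P_\lambda\in\cL(X,X)$ for $\lambda>\lambda^*$. Suppose that, for some $d_0,d_1,d_3,\gamma_3>0$, $d_2\geq1$ and $0<\gamma_1<\gamma_2$, the uncertainty relation
\begin{equation}\label{eq:UR}
 \norm{P_\lambda x}_X\leq d_0\e^{d_1\lambda^{\gamma_1}}\norm{CP_\lambda x}_Y
\end{equation}
and the dissipation estimate
\begin{equation}\label{eq:DE}
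 \norm{(\id-P_\lambda)S_tx}_X\leq d_2\e^{-d_3\lambda^{\gamma_2}t^{\gamma_3}}\norm{x}_X
\end{equation}
hold for all $x\in X$, $\lambda>\lambda^*$ and $t\in(0,T/2]$. Put
\[
 \kappa=\frac{\gamma_1}{\gamma_2-\gamma_1},\qquad \beta=\kappa\gamma_3,\qquad K=d_2\bigl(1+d_0\norm{C}\bigr).
\]
Then, for every $r\in[1,\infty]$ and $x\in X$,
\[
 \norm{S_Tx}_X\leq\Cobs\norm{CS_{(\cdot)}x}_{L_r((0,T);Y)},\qquad
 \Cobs=\frac{C_1}{T^{1/r}}\exp\Bigl(\frac{C_2}{T^{\beta}}+C_3T\Bigr),
\]
where
\[
 C_1=2Md_0\max\bigl\{2K,\e^{d_1(\lambda^*)^{\gamma_1}}\bigr\},\qquad
 C_2=d_1\Bigl(\frac{2^{1+\beta}4^{\gamma_3}d_1}{d_3}\Bigr)^{\kappa},\qquad
 C_3=\frac{\omega_+}{2}.
\]
\end{theorem}

\begin{remark}\label{rem:comparison}
\begin{enumerate}[(a),wide]
\item Theorem~\ref{thm:main} implies \cite[Theorem~2.1]{GST20}, including its explicit constant. That theorem asserts the same estimate with $C_1,C_2,C_3$ replaced by
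\begin{align*}
 \tilde C_1&=4Md_0\max\bigl\{(4M^2K)^{8/(\e\ln2)},\e^{4d_1(2\lambda^*)^{\gamma_1}}\bigr\},\\
 \tilde C_2&=4\Bigl(2^{\gamma_1}(2\cdot4^{\gamma_3})^{\frac{\gamma_1\gamma_2}{\gamma_2-\gamma_1}}d_1^{\gamma_2}/d_3^{\gamma_1}\Bigr)^{\frac1{\gamma_2-\gamma_1}},\\
 \tilde C_3&=\omega_+\bigl(1+10/(\e\ln2)\bigr).
\end{align*}
Clearly $C_3\leq\tilde C_3$, and $C_1<\tilde C_1$ because $M,K\geq1$ and $8/(\e\ln2)>1$. Since $\gamma_2/(\gamma_2-\gamma_1)=1+\kappa$, we also have
\[
 \tilde C_2=4d_1\bigl(2\,(2\cdot4^{\gamma_3})^{1+\kappa}d_1/d_3\bigr)^{\kappa}
 =4\cdot2^{\kappa(1+\kappa+\beta)}\,C_2>C_2 .
\]
The applications in \cite[Sections~3 and~4]{GST20} use the criterion only through its statement, so Theorem~\ref{thm:main} can be substituted there.

\item Two ingredients of our proof are known. The first is the splitting into low and high frequencies which gives \eqref{eq:split} below. It appears in this pointwise form in the proofs of \cite[Theorem~A.1]{BGST23b} and \cite[Theorem~2.2]{GS24}. The second is Miller's idea \cite{Mil10} of tying the frequency to the time scale, so that the error term carries the exponential weight of the next smaller scale. Our contribution is to make this choice at each instant and to integrate once over the whole of $(0,T)$. The resulting cancellation is a continuous counterpart of Miller's telescoping sum. We are not aware of an earlier proof along these lines.

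\item The most direct earlier proof in Banach spaces known to us is that of \cite{GS24}, which is written for the more general setting of evolution families. When specialized to semigroups and to the interval $(0,T)$, it still takes the following steps after the splitting. A maximization in $\lambda$ gives an inequality with a free parameter $\varepsilon$. A geometric sequence of times is introduced, with ratio $q=(3/4)^{1/\beta}$. On each of the resulting intervals $\varepsilon$ is chosen and an average over a subinterval is taken. Finally the inequalities are summed and one passes to the limit. Here these steps are replaced by the one-line estimate \eqref{eq:exponent} and a single integration. Moreover, the prefactor in \cite[Remark~3.1]{GS24} contains $1/(q(1-q))$, which is unbounded in $\beta$, so it does not recover $\tilde C_1$ for all values of the parameters.
\end{enumerate}
\end{remark}

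\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $z\in X$ and $\lambda>\lambda^*$, the triangle inequality and \eqref{eq:UR} give
\[
 \norm{z}_X\leq d_0\e^{d_1\lambda^{\gamma_1}}\bigl(\norm{Cz}_Y+\norm{C}\,\norm{(\id-P_\lambda)z}_X\bigr)+\norm{(\id-P_\lambda)z}_X .
\]
Fix $x\in X$ and write $F(t)=\norm{S_tx}_X$ and $G(t)=\norm{CS_tx}_Y$. We divide by $\e^{d_1\lambda^{\gamma_1}}\geq1$, take $z=S_{t/2}S_{t/2}x$, and apply \eqref{eq:DE}. This yields, for all $t\in(0,T]$ and $\lambda>\lambda^*$,
\begin{equation}\label{eq:split}
 \e^{-d_1\lambda^{\gamma_1}}F(t)\leq d_0G(t)+K\e^{-d_3\lambda^{\gamma_2}(t/2)^{\gamma_3}}F(t/2).
\end{equation}

Let $h_0=\max\{\ln(2K),d_1(\lambda^*)^{\gamma_1}\}>0$ and
\[
 h(t)=h_0+\frac{C_2}{(2t)^{\beta}}
 =h_0+d_1\Bigl(\frac{2^{1+\beta}d_1}{d_3(t/2)^{\gamma_3}}\Bigr)^{\kappa}.
\]
Given $t$, define $\lambda$ by $d_1\lambda^{\gamma_1}=h(t)$. As $h(t)$ exceeds each of its two summands, we have $\lambda>\lambda^*$ and $d_3\lambda^{\gamma_2-\gamma_1}(t/2)^{\gamma_3}\geq2^{1+\beta}d_1$. Multiplying the latter by $\lambda^{\gamma_1}$ we get
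\begin{equation}\label{eq:exponent}
 d_3\lambda^{\gamma_2}(t/2)^{\gamma_3}\geq2^{1+\beta}h(t)\geq2h(t/2)\geq h(t/2)+\ln(2K).
\end{equation}
By \eqref{eq:split} and \eqref{eq:exponent}, the bounded measurable function $f=\e^{-h}F$ satisfies
\begin{equation}\label{eq:pointwise}
 f(t)\leq d_0G(t)+\tfrac12f(t/2),\qquad t\in(0,T].
\end{equation}
We integrate over $(0,T)$. Since $\int_0^T\frac12f(t/2)\drm t=\int_0^{T/2}f(t)\drm t<\infty$, we are left with
\begin{equation}\label{eq:integrated}
 \int_{T/2}^Tf(t)\drm t\leq d_0\int_0^TG(t)\drm t .
\end{equation}

For $t\in[T/2,T]$ we have $F(T)\leq M\e^{\omega_+T/2}F(t)\leq M\e^{\omega_+T/2+h(T/2)}f(t)$, as $h$ is decreasing. Averaging over these $t$ and using \eqref{eq:integrated} and H\"older's inequality, we obtain
\[
 F(T)\leq\frac{2Md_0}{T}\,\e^{\omega_+T/2+h(T/2)}\,T^{1-1/r}\norm{G}_{L_r(0,T)} .
\]
This is the assertion, because $h(T/2)=h_0+C_2/T^\beta$ and $2Md_0\e^{h_0}=C_1$.
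\end{proof}

\begin{remark}
\begin{enumerate}[(a),wide]
\item Although $\lambda$ varies with $t$, no measurability of $\lambda\mapsto P_\lambda$ is needed. The operators $P_\lambda$ no longer occur in \eqref{eq:pointwise}, which is the inequality we integrate.
\item If $\ln(2K)$ is replaced by $\ln(4K)$ in the definition of $h_0$, then \eqref{eq:pointwise} holds with $\frac14$ in place of $\frac12$, and the same integration gives
\[
 \int_0^T\e^{-h(t)}\norm{S_tx}_X\drm t\leq2d_0\int_0^T\norm{CS_tx}_Y\drm t .
\]
For the heat equation, $L_2$-estimates with such a weight go back to \cite{FZ00}. In \cite{Mil06} they are deduced from final state observability.
\end{enumerate}
\end{remark}

\section{Observability from measurable sets of times}
\label{sec:measurable}

We now suppose that the observation in \eqref{eq:system} is available only for $t$ in a measurable set $J\subset(0,T)$, whose Lebesgue measure we denote by $\lvert J\rvert$.

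\begin{theorem}\label{thm:measurable}
In the situation of Theorem~\ref{thm:main}, assume that \eqref{eq:DE} holds for all $t\in(0,T]$. Let $J\subset(0,T)$ be measurable with $\lvert J\rvert>0$. Then, for every $r\in[1,\infty]$ and $x\in X$,
\[
 \norm{S_Tx}_X\leq\frac{C_1}{\lvert J\rvert^{1/r}}\exp\Bigl(\frac{C_2}{\lvert J\rvert^{\beta}}+\omega_+T\Bigr)\norm{CS_{(\cdot)}x}_{L_r(J;Y)},
\]
with $C_1$ and $C_2$ as in Theorem~\ref{thm:main}.
\end{theorem}

Observability from measurable sets of times is known, see \cite{PW13,WZ17} for Hilbert spaces and \cite{BGST23a,GS24} for Banach spaces. These proofs use a sequence converging to a density point of $J$, and for general $J$ the constant depends on this sequence. For a class of degenerate parabolic equations, the preprint \cite[Section~5.1]{Pre26} obtains a uniform bound by partitioning the observation times according to their measure and then telescoping. The change of variable below is a continuous form of such a partition.

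\begin{proof}[Proof of Theorem~\ref{thm:measurable}]
Let $\ell=\lvert J\rvert$ and $\mu(t)=\lvert J\cap(0,t)\rvert$. The function $\mu$ is nondecreasing and $1$-Lipschitz, with $\mu(0)=0$ and $\mu(T)=\ell$. For $s\in(0,\ell]$ let $\tau(s)=\min\{t\in[0,T]\colon\mu(t)\geq s\}$. Then $\tau$ is increasing and $\mu(\tau(s))=s$, so that
\begin{equation}\label{eq:gap}
 s/2\leq\tau(s)-\tau(s/2)\leq T .
\end{equation}
Moreover, $\tau(s)\leq t$ if and only if $s\leq\mu(t)$. Hence $\tau$ maps Lebesgue measure on $(0,\ell]$ to Lebesgue measure on $J$.

Fix $x\in X$ and consider the bounded Borel functions $F(s)=\norm{S_{\tau(s)}x}_X$ and $G(s)=\norm{CS_{\tau(s)}x}_Y$. They satisfy \eqref{eq:split} on $(0,\ell]$: in its derivation take $z=S_{\tau(s)-\tau(s/2)}S_{\tau(s/2)}x$, and use \eqref{eq:DE} together with \eqref{eq:gap}. The passage from \eqref{eq:split} to \eqref{eq:integrated} used no further property of $F$ and $G$. Therefore
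\[
 \int_{\ell/2}^{\ell}\e^{-h(s)}F(s)\drm s\leq d_0\int_0^\ell G(s)\drm s=d_0\int_J\norm{CS_tx}_Y\drm t .
\]
For $s\in[\ell/2,\ell]$ we have $\norm{S_Tx}_X\leq M\e^{\omega_+T}F(s)$ and $h(s)\leq h_0+C_2/\ell^\beta$. Averaging over these $s$ and applying H\"older's inequality on $J$ gives the claim.
\end{proof}

\begin{example}
Let $1\leq p<\infty$, and let $a$ be a homogeneous polynomial on $\R^d$ of degree $m\geq2$ with $\operatorname{Re}a(\xi)\geq c\lvert\xi\rvert^m$ for some $c>0$. The Fourier multipliers $S_t$ with symbols $\e^{-ta}$ form a bounded $C_0$-semigroup on $L_p(\R^d)$. Let $E\subset\R^d$ be thick, that is, measurable and such that its intersections with the translates of some cube have measure bounded away from zero. Let $C\colon L_p(\R^d)\to L_p(E)$ be the restriction, and let $P_\lambda$ be the smooth frequency cutoffs of \cite[Section~3]{BGST23b}. It is shown there, using the Logvinenko--Sereda theorem in the form of \cite{Kov01}, that \eqref{eq:UR} and \eqref{eq:DE} hold for all $\lambda,t>0$ with $\gamma_1=\gamma_3=1$ and $\gamma_2=m$; for $p>1$ see already \cite[Section~3]{GST20}. Theorem~\ref{thm:measurable} thus gives
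\[
 \norm{S_Tx}_{L_p(\R^d)}\leq\frac{C_1}{\lvert J\rvert^{1/r}}\exp\Bigl(\frac{C_2}{\lvert J\rvert^{1/(m-1)}}\Bigr)\norm{CS_{(\cdot)}x}_{L_r(J;L_p(E))}
\]
for all $x\in L_p(\R^d)$, $T>0$, $r\in[1,\infty]$ and $J\subset(0,T)$ of positive measure, with $C_1$ and $C_2$ independent of $x$, $T$, $r$ and $J$.
\end{example}

\section{Consequences for null-controllability and control costs}
\label{sec:control}

Let $U$ be a Banach space and $B\in\cL(U,X)$. A control $u\in L_r((0,T);U)$ steers the system $\dot x=-Ax+Bu$ from $x_0\in X$ to the state
\[
 x(T)=S_Tx_0+\int_0^TS_{T-t}Bu(t)\drm t .
\]
By the standard duality between control and observation, see \cite{DR77,Car88,BGST23b}, the constant of Theorem~\ref{thm:main} bounds the cost of reaching $x(T)=0$. Primes on spaces and operators denote duals.

\begin{corollary}
Let $U$ be reflexive, $r\in(1,\infty]$ and $1/r+1/r'=1$. Suppose that $(S_t')_{t\geq0}$ is strongly continuous and satisfies the hypotheses of Theorem~\ref{thm:main} with $X'$, $U'$, $B'$ in place of $X$, $Y$, $C$. Let $\Cobs$ be the constant of that theorem for the exponent $r'$. Then for each $x_0\in X$ there is a control $u$ with $x(T)=0$ and $\norm{u}_{L_r((0,T);U)}\leq\Cobs\norm{x_0}_X$.
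\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, the assignment $B'S_{(\cdot)}'x'\mapsto-\langle x_0,S_T'x'\rangle$, $x'\in X'$, is a well-defined linear functional of norm at most $\Cobs\norm{x_0}_X$ on a subspace of $L_{r'}((0,T);U')$. Since $U$ is reflexive and $r'<\infty$, the dual of this space is isometric to $L_r((0,T);U)$, see \cite[Chapter~IV]{DU77}. The Hahn--Banach theorem therefore provides $v\in L_r((0,T);U)$ of norm at most $\Cobs\norm{x_0}_X$ such that
\[
 \int_0^T\langle S_tBv(t),x'\rangle\drm t=-\langle S_Tx_0,x'\rangle\qquad\text{for all }x'\in X'.
\]
The control $u(t)=v(T-t)$ has the required properties.
\end{proof}

\end{document}
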